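\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\algs}{\texttt{DEX3.S}}
\newcommand{\algp}{\texttt{DEX3.P}}
\newcommand{\urn}{\texttt{URN}}

\title{\bfseries Short Proofs of Dynamic Regret Bounds for\\ Non-Stationary Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{dynamic regret} in $K$-armed dueling bandits with adversarial preferences. The main theorem of Saha and Gupta says that their algorithm \algs{} has regret $O(\sqrt{SKT}\ln(KT/\delta))$, with high probability, against benchmarks with $S$ switches, and regret $O(S\sqrt{KT}\ln(KT/\delta))$ when $S$ is unknown. We prove both bounds, with the same parameters, from a one-round inequality for the reciprocal weight of an arm and Markov's inequality. The proof needs no regret bound for estimated rewards, no concentration lemma for the estimates, and no Azuma--Hoeffding inequality. We then show that the same guarantees hold for an urn in which the loser of a duel takes the label of the winner, except that two balls per arm never change. For this algorithm, which takes constant time per round, the one-round inequality is a matter of counting balls.
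\end{abstract}

\section{Introduction}

In the \emph{dueling bandit} problem \cite{yue}, a learner repeatedly compares two of $K$ arms and is told only which one won. When preferences change over time, no single arm need stay good, so it is natural to compete with a changing sequence of arms. Saha and Gupta \cite{sg} introduced this objective for dueling bandits. Their main theorem \cite[Thm.~4.1]{sg} is a high-probability $\tilde O(\sqrt{SKT})$ bound for an exponential-weights algorithm called \algs{}.

Their proof treats each of two players on each constant piece of the benchmark. It bounds the regret in terms of estimated rewards, absorbs a second-order term, shows that the estimates are unlikely to fall far below the true rewards, and finally controls the noise in the duels. The estimates are thus analyzed at length, although they do not appear in the conclusion.

\textbf{Q.1:} \emph{Can the theorem be proved without studying cumulative estimated rewards?}

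If so, one may wonder whether the estimates are needed in the first place.

\textbf{Q.2:} \emph{Can the same guarantee be obtained with no estimates and no exponential weights?}

\textbf{Problem definition (informal).} In round $t$ an adversary fixes the probabilities $P_t(a,b)$ that arm $a$ beats arm $b$. The learner duels two arms and pays the average advantage of a benchmark arm $j_t$ over them. The total should be small whenever $j_t$ rarely changes (Sec.~\ref{sec:prob}).

\textbf{Contributions.} We answer both questions positively.
\begin{itemize}
\item For Q.1, we prove both parts of \cite[Thm.~4.1]{sg} (Thm.~\ref{thm:main}). The constants are explicit, the adversary may be adaptive, and the bound holds for all benchmarks at once. The entire proof is Appendix~\ref{app:main}, and it uses no result from the bandit literature.
\item For Q.2, we obtain the same bounds for an urn (Thm.~\ref{thm:urn}). A reader who only wants an efficient algorithm with this guarantee needs just the two short arguments in Appendices~\ref{app:markov} and~\ref{app:urn}.
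\item We also recover the static bound of \cite{sg} (Rem.~\ref{rem:static}), and its continuous-variation bound when each $P_t$ has a dominant arm (Cor.~\ref{cor:cv}).
\item We make two corrections to \cite{sg}, each supported by a counterexample. The printed pseudocode omits a factor $1/K$ that the analysis there uses (Rem.~\ref{rem:misprint}). The continuous-variation bound cannot hold for all benchmarks without an assumption on the preferences (Rem.~\ref{rem:cycle}).
\end{itemize}

\subsection{Related Works}

\algs{} combines the biased estimates of EXP3.P with the weight sharing of EXP3.S \cite{auer,hw}, and lets two copies play each other, as in the sparring scheme of Ailon et al.\ \cite{ailon}. Sparring turns bandit regret bounds into dueling regret bounds \cite{dudik,sg,versatile}. The standard analysis of EXP3.P is in \cite[Sec.~3.2]{bcb}, and high-probability switching bounds for bandits are due to Audibert and Bubeck \cite{ab} and Neu \cite{neu}. The shortest earlier route that we know to a bound like Thm.~\ref{thm:main} is to spar two copies of Neu's EXP3-SIX. Written out, it needs a fixed-share regret bound for estimated losses, a concentration lemma for those estimates, and the passage from the two players' losses to dueling regret. Later work on non-stationary duels \cite{anaconda,suk} concerns adaptation to an unknown amount of change.

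The closest precedent for our analysis is the high-probability exploration-by-optimization method of Foster, Rakhlin, Sekhari and Sridharan \cite{frss}. For plain exponential weights, our condition \eqref{eq:star} amounts to a bound on their objective, which they minimize in each round to compete with a fixed decision. Lemma~\ref{lem:markov} should be viewed as a switching version of their idea. What we add is that the condition can be checked directly for \algs{}, and that it makes sense for scores that are not exponential weights. A supermartingale built from a reciprocal weight also appears in Lattimore's analysis of policy gradient \cite{lattimore}.

Our urn is a Moran process \cite{moran} and a small modification of the urn of Brandl and Brandt \cite{bb}; see also \cite{laslier}. Brandl and Brandt relabel the loser, prevent extinction by random mutations, and prove long-run approximation of a maximal lottery under fixed preferences. We replace mutations by permanent balls, known as zealots in the voter-model literature \cite{mobilia}. Lazarsfeld and Alistarh \cite{la} bound the regret of related population dynamics with reward feedback; their adversarial bound is for horizons logarithmic in the population size. Zimmert and Marinov \cite{zm} avoid importance weighting in ordinary bandits by a different update. We are not aware of an earlier adversarial dueling regret bound for an urn of this kind.

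\section{Problem Formulation}
\label{sec:prob}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. Throughout, $K,T\ge2$ and $\delta\in(0,1)$.

\textbf{Setting.} At the start of round $t\in[T]$, an adversary who knows the past chooses $P_t\in[0,1]^{K\times K}$ with $P_t(a,b)+P_t(b,a)=1$ for all $a,b$. Without seeing $P_t$, the learner draws arms $k_{+1,t}$ and $k_{-1,t}$. Side $+1$ wins the duel with probability $P_t(k_{+1,t},k_{-1,t})$, side $-1$ wins otherwise, and the learner sees which side won. Let $\E_t$ denote expectation given the first $t-1$ rounds and $P_t$.

\textbf{Measures of Non-Stationarity.} A \emph{benchmark} is a sequence $j^T=(j_1,\dots,j_T)\in[K]^T$. As in \cite[Sec.~4.1]{sg}, its switches are counted by the number of its constant pieces,
\[
S(j^T)=1+|\{t<T: j_t\ne j_{t+1}\}|.
\]
The continuous variation of the preferences is $V_T=\sum_{t=2}^T\max_{a,b}|P_t(a,b)-P_{t-1}(a,b)|$.

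\textbf{Objective (Dynamic Regret).} The regret against $j^T$ is
\[
\DR_T(j^T)=\sum_{t=1}^T r_t(j_t),\qquad
r_t(j)=\frac{P_t(j,k_{+1,t})+P_t(j,k_{-1,t})-1}{2}\in\Big[-\frac12,\frac12\Big].
\]
Static regret is the maximum of $\DR_T$ over constant benchmarks.

\section{\algs{} and Dynamic Regret}

\subsection{\algs{} Algorithm}

Algorithm~\ref{alg:dex} recalls \algs{}. Each side $i\in\{+1,-1\}$ of the duel is chosen by its own player. The sharing term is normalized as in EXP3.S \cite{auer} and in the analysis of \cite{sg}; see Rem.~\ref{rem:misprint}.

\begin{algorithm}[h]
\caption{\algs{} \cite{sg}}
\label{alg:dex}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $\alpha\ge0$, $\beta,\gamma\in(0,1)$. All weights $W_{i,1}(k)$ equal $1$.
\FOR{$t=1,\dots,T$}
\STATE Let $W_{i,t}=\sum_kW_{i,t}(k)$, \ $q_{i,t}(k)=W_{i,t}(k)/W_{i,t}$, \ $p_{i,t}(k)=(1-\gamma)q_{i,t}(k)+\gamma/K$.
\STATE Draw $k_{i,t}\sim p_{i,t}$ independently for $i=\pm1$, and duel the two arms.
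\STATE Let $B_{i,t}(k)=1$ if player $i$ drew $k$ and won, and $B_{i,t}(k)=0$ otherwise.
\STATE Let $x_{i,t}(k)=\eta\,(B_{i,t}(k)+\beta)/p_{i,t}(k)$.
\STATE Set $W_{i,t+1}(k)=W_{i,t}(k)\,e^{x_{i,t}(k)}+\frac{e\alpha}{K}W_{i,t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Dynamic Regret Analysis under Switching Variation}
\label{sec:switch}

The \emph{central idea} is to give each arm a score and to follow its reciprocal. Suppose that regret against an arm makes this reciprocal shrink, in expectation, by a proportional amount. If the score is confined to $[1/M,1]$, then each piece of the benchmark can cost only about $\ln M$ units of regret. The first lemma makes this precise for an arbitrary algorithm.

\begin{lemma}
\label{lem:markov}
Let $0<\eta\le1$ and $\varepsilon\ge0$. For $t\in[T+1]$ and $j\in[K]$, let $Q_t(j)\in[1/M,1]$ be determined by the first $t-1$ rounds. Suppose that for all $t\in[T]$ and $j\in[K]$,
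\begin{equation}
\E_t\Big[\frac{Q_t(j)}{Q_{t+1}(j)}\Big]\le 1-\eta\,\E_t[r_t(j)]+\varepsilon. \tag{$\star$}\label{eq:star}
\end{equation}
Then with probability at least $1-\delta$, all benchmarks satisfy
\[
\eta\,\DR_T(j^T)\le S(j^T)\ln(MK^2T^2)+2\ln(1/\delta)+(\varepsilon+\eta^2/4)T.
\]
\end{lemma}

For \algs{}, the score is the geometric mean of the two normalized weights. The bias $\beta$ cancels the second-order term in the reciprocal, and the players' own rewards drop out because exactly one of them wins.

\begin{lemma}
\label{lem:dex}
Run \algs{} with $\eta\le\beta\le2\eta$ and $\gamma=2\eta K\le1/2$. Then $Q_t(j)=\sqrt{q_{+1,t}(j)\,q_{-1,t}(j)}$ satisfies \eqref{eq:star} with $\varepsilon=12\eta^2K+e\alpha$. If $\alpha>0$, these scores lie in $[1/M,1]$ for $M=K(1+1/\alpha)$.
\end{lemma}

Substituting the second lemma into the first gives the main theorem. All three proofs are in Appendix~\ref{app:main}.

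\begin{theorem}[Dynamic regret of \algs{}; cf.\ {\cite[Thm.~4.1]{sg}}]
\label{thm:main}
Run \algs{} with $\alpha=1/T$, $\beta=\eta$ and $\gamma=2\eta K$. With probability at least $1-\delta$, all benchmarks satisfy
\begin{equation}
\label{eq:main}
\DR_T(j^T)\le\frac{6S(j^T)\ln(KT)+2\ln(1/\delta)}{\eta}+13\eta KT.
\end{equation}
In particular, on this event all benchmarks with $S(j^T)\le S$ satisfy
\begin{enumerate}
\item[(1)] $\DR_T(j^T)\le16\sqrt{SKT}\,\ln(KT/\delta)$ if $\eta=\sqrt{S/(KT)}$;
\item[(2)] $\DR_T(j^T)\le16\,S\sqrt{KT}\,\ln(KT/\delta)$ if $\eta=1/\sqrt{KT}$.
\end{enumerate}
\end{theorem}

Since one event serves all benchmarks, $j^T$ may be chosen in hindsight. For example, it may follow the best arm of each stationary stretch of the preferences, as in \cite[Rem.~4.2]{sg}.

\begin{remark}[Static regret]
\label{rem:static}
The algorithm \algp{} of \cite{sg} is the case $\alpha=0$, $\beta=2\eta=\sqrt{\ln K/(KT)}$. The same proof gives its static regret bound $O(\sqrt{KT}\ln(K/\delta))$, which is \cite[Thm.~3.3]{sg}; see Appendix~\ref{app:static}.
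\end{remark}

\begin{remark}[The sharing term]
\label{rem:misprint}
The pseudocode in \cite{sg} adds $e\alpha W_{i,t}$ to \emph{each} weight, whereas the proof in \cite[App.~B.1]{sg} counts $e\alpha W_{i,t}$ in \emph{total}, as we do. The printed rule with $\alpha=1/T$ is Algorithm~\ref{alg:dex} with $\alpha=K/T$. Our lemmas cover it as well, and give \eqref{eq:main} with an extra term $eK/\eta$. Some such loss is unavoidable: the printed rule can have linear regret when $T=8K^3$ and $S=1$ (Appendix~\ref{app:misprint}). So the factor $1/K$ is needed for the theorem to be true.
\end{remark}

\subsection{Dynamic Regret Analysis under Continuous Variation}
\label{sec:cv}

Call an arm $d$ \emph{dominant} for $P$ if $P(d,k)\ge P(j,k)$ for all $j,k$. Such an arm exists for utility-based preferences, and more generally under strong stochastic transitivity. The blocking argument of \cite{besbes}, also used in \cite{sg}, then gives the following (Appendix~\ref{app:cv}).

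\begin{corollary}
\label{cor:cv}
Let $V>0$. Suppose that $V_T\le V$ and that each $P_t$ has a dominant arm. Take $\eta=V^{1/3}/(4K^{2/3}T^{1/3})$ in Thm.~\ref{thm:main}. With probability at least $1-\delta$, all benchmarks satisfy
\[
\DR_T(j^T)=O\Big(\big(V^{1/3}K^{1/3}T^{2/3}+K^{2/3}T^{1/3}V^{-1/3}\big)\ln\frac{KT}{\delta}\Big).
\]
\end{corollary}

\begin{remark}
\label{rem:cycle}
This bound is stated in \cite[Thm.~4.4]{sg} without a dominant arm, and its proof there takes the maximum over all benchmarks. In that form it fails for every algorithm. Let $K=3$ and $P_1\equiv1/2$, and let $P_t(1,2)=P_t(2,3)=P_t(3,1)=1$ for $t\ge2$, so that $V_T=1/2$. For $t\ge2$, let $j_t$ be the stronger of the two drawn arms if they differ, and the arm that beats them if they coincide. Then $r_t(j_t)\ge1/4$, so $\DR_T(j^T)\ge(T-1)/4$. We make no claim about the remaining case, in which there is no dominant arm and the benchmark is fixed before play. Thm.~\ref{thm:main} needs no such assumption.
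\end{remark}

\section{\urn{} and Dynamic Regret}
\label{sec:urn}

Lemma~\ref{lem:markov} mentions neither weights nor estimates. We can therefore look for the simplest process that satisfies \eqref{eq:star}.

\subsection{\urn{} Algorithm}

Algorithm~\ref{alg:urn} stores an array of $N$ labels. A round consists of choosing two random indices and making at most one assignment. The only parameter is $N$.

\begin{algorithm}[h]
\caption{\urn{}}
\label{alg:urn}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an integer $N\ge2K$.
\STATE Fill an urn with two \emph{permanent} balls labeled $k$ for each arm $k$, and $N-2K$ other balls with arbitrary labels in $[K]$.
\FOR{$t=1,\dots,T$}
\STATE Draw two balls uniformly at random, with replacement, and duel their labels.
\STATE Unless the losing ball is permanent, give it the label of the winning ball.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis: Dynamic Regret Guarantee}

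Here is why there are \emph{two} permanent balls. Give an arm with $n$ balls a score proportional to $n-1$. Gaining a ball multiplies the reciprocal score by $1-1/n$, and $n$ of its balls can cause a gain. Losing a ball multiplies it by $1+1/(n-2)$, and $n-2$ of its balls can be lost. In both cases the count cancels the denominator exactly, so no second-order term arises.

\begin{lemma}
\label{lem:urn}
Let $n_t(j)$ be the number of balls labeled $j$ before round $t$. The scores $Q_t(j)=(n_t(j)-1)/N$ lie in $[1/N,1]$ and satisfy \eqref{eq:star} with $\eta=4/N$ and $\varepsilon=4K/N^2$.
\end{lemma}

\begin{theorem}[Dynamic regret of \urn{}]
\label{thm:urn}
With probability at least $1-\delta$, all benchmarks satisfy
\[
\DR_T(j^T)\le\frac N4\Big(S(j^T)\ln(NK^2T^2)+2\ln\frac1\delta\Big)+\frac{(K+1)T}{N}.
\]
In particular, if $SK\le T$, then on this event all benchmarks with $S(j^T)\le S$ satisfy
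\begin{enumerate}
\item[(1)] $\DR_T(j^T)\le3\sqrt{SKT}\,\ln(KT/\delta)$ if $N=\lceil2\sqrt{KT/S}\,\rceil$;
\item[(2)] $\DR_T(j^T)\le3\,S\sqrt{KT}\,\ln(KT/\delta)$ if $N=\lceil2\sqrt{KT}\,\rceil$.
\end{enumerate}
\end{theorem}

If $SK>T$, both bounds exceed $T$ and hold for any algorithm. The proofs are in Appendix~\ref{app:urn}.

\section{Discussions}

The switching regret theorem for dueling bandits reduces to the one-round inequality \eqref{eq:star}. For \algs{} this inequality is a second-moment calculation, and for \urn{} it is a count. We have not revisited the lower bounds or the Borda regret bound of \cite{sg}.

\textbf{Future Works.} One question is the case left open in Rem.~\ref{rem:cycle}. Another is whether an urn whose size changes during play can dispense with knowledge of $T$, or adapt to the amount of non-stationarity in the settings of \cite{anaconda,suk}.

\newpage
\appendix
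\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

\section{Proofs for the Dynamic Regret Analysis of \algs{} (Section~\ref{sec:switch})}
\label{app:main}

We use $\sqrt{ab}\le(a+b)/2$ for $a,b\ge0$, \ $e^x\le1+x+x^2$ for $x\le1$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

\subsection{Proof of Lemma~\ref{lem:markov}}
\label{app:markov}

Fix a benchmark with $s$ pieces. Put $F_t=Q_t(j_t)/Q_{t+1}(j_t)$ and $c=\varepsilon+\eta^2/4$. By \eqref{eq:star},
\[
\E_t\Big[\sqrt{F_t\,e^{\eta r_t(j_t)}}\Big]\le\tfrac12\,\E_t\big[F_t+1+\eta r_t(j_t)+\eta^2/4\big]\le1+c/2.
\]
The product of these square roots over $t\in[T]$ therefore has expectation at most $e^{cT/2}$. By Markov's inequality, for any $\delta'>0$, with probability at least $1-\delta'$,
\begin{equation}
\label{eq:markov}
\eta\,\DR_T(j^T)+\ln\prod_{t=1}^TF_t\le cT+2\ln(1/\delta').
\end{equation}
On each piece the product of the $F_t$ telescopes to a ratio of two scores, so $\prod_tF_t\ge M^{-s}$. Taking $\delta'=\delta(KT)^{-s}$ gives the stated bound for this benchmark. For each $s\in[T]$ there are at most $K^sT^{s-1}$ benchmarks with $s$ pieces, so the failure probabilities sum to at most $\delta$. \qed

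\subsection{Proof of Lemma~\ref{lem:dex}}
\label{app:dex}

Fix a round $t$ and a player $i$, and drop these indices. Let $g(k)=\E_t[P_t(k,k_{-i,t})]$. Then $\E_tB(k)=p(k)g(k)$, and $w=\sum_kp(k)g(k)$ is the probability that the player wins.

For each arm, omitting the argument $k$, we have $\beta\le2\eta\le p$ and $\beta\le1/4$. Hence $0\le x\le1$ and
\[
\E_t\,x=\eta g+\frac{\eta\beta}{p},\qquad
\E_t\,x^2=\frac{\eta^2}{p^2}\big(pg(1+2\beta)+\beta^2\big)\le\frac{2\eta^2}{p}.
\]
Since $\eta\le\beta\le2\eta$, it follows that
\begin{equation}
\label{eq:mgf}
\E_t\,e^{-x}\le1-\eta g,\qquad \E_t\,e^{x}\le1+\eta g+4\eta^2/p.
\end{equation}
The total weight grows by the factor $Z=\sum_kq(k)e^{x(k)}+e\alpha\ge1$. As $\gamma\le1/2$, we have $q\le p/(1-\gamma)\le(1+2\gamma)p$, so
\[
\E_t[Z-1]\le(1+2\gamma)(\eta w+4\eta^2K)+e\alpha\le\eta w+12\eta^2K+e\alpha=\eta w+\varepsilon.
\]
The next normalized weights are $q'(j)=(q(j)e^{x(j)}+e\alpha/K)/Z$. Therefore
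\[
\E_t\Big[\frac{q(j)}{q'(j)}\Big]\le\E_t\big[Ze^{-x(j)}\big]\le\E_t\big[(Z-1)+e^{-x(j)}\big]\le1-\eta\big(g(j)-w\big)+\varepsilon.
\]
Now average over the two players. The average of their ratios $q(j)/q'(j)$ is at least the geometric mean $Q_t(j)/Q_{t+1}(j)$. Their winning probabilities sum to $1$, so the average of $g(j)-w$ is $\E_t[r_t(j)]$. This proves \eqref{eq:star}.

Finally, $Z\le e+e\alpha$ gives $q'(j)\ge\alpha/(K(1+\alpha))=1/M$, and the initial value $1/K$ is also at least $1/M$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $\gamma>1/2$, then $13\eta KT>T$ and \eqref{eq:main} is trivial. Otherwise the two lemmas apply with $M=K(T+1)\le(KT)^2$ and give
\[
\eta\,\DR_T(j^T)\le4S(j^T)\ln(KT)+2\ln(1/\delta)+e+13\eta^2KT.
\]
Since $KT\ge4$, we have $e\le2\ln(KT)$, which gives \eqref{eq:main}. For parts (1) and (2), substitute $\eta$ and use $13\le10\ln(KT)$. \qed

\section{Proofs for the Remarks and the Corollary (Sections~\ref{sec:switch} and~\ref{sec:cv})}

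Nothing in this appendix is used in the proofs of Theorems~\ref{thm:main} and~\ref{thm:urn}.

\subsection{Details for Remark~\ref{rem:static}}
\label{app:static}

As before, we may assume $\gamma=2\eta K\le1/2$, so \eqref{eq:star} holds by Lemma~\ref{lem:dex}. The derivation of \eqref{eq:markov} needs only positive scores. For a constant benchmark $j$ we have $\prod_tF_t=Q_1(j)/Q_{T+1}(j)\ge1/K$. Take $\delta'=\delta/K$ for each arm. With probability at least $1-\delta$, the static regret is then at most
\[
\frac{3\ln K+2\ln(1/\delta)}{\eta}+13\eta KT=O\big(\sqrt{KT}\ln(K/\delta)\big).
\]

\subsection{Details for Remark~\ref{rem:misprint}}
\label{app:misprint}

Let $T=8K^3$, $\alpha=K/T$, $\beta=\eta=1/\sqrt{KT}$ and $\gamma=2\eta K$. Then $\gamma\le1/2$ and $e\alpha\le\eta$. In the notation of Appendix~\ref{app:dex}, the bounds $e^x\le1+2x$ on $[0,1]$ and $q\le2p$ give
\[
Z\le1+4\sum_kp(k)x(k)+\eta\le1+4\eta(1+K\beta)+\eta\le1+6\eta.
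\]
Thus $q'(k)\ge(q(k)+e/T)/(1+6\eta)$. The fixed point of this recursion is $e/(6\eta T)$, which lies in $[1/(7K),1/K]$. By induction, $q(k)\ge1/(7K)$ in every round, and hence $p(k)\ge1/(7K)$.

Let arm $1$ beat every other arm with probability $1$, and let all other pairs be tied. Each player draws an arm other than $1$ with probability at least $1/14$, and each such draw costs $1/4$ against the constant benchmark $1$. The regret lies in $[0,T/2]$ and has mean at least $T/28$, so it is at least $T/56$ with probability at least $1/28$. But $\sqrt{KT}\ln(KT)=o(T)$ as $K\to\infty$. So both bounds of \cite[Thm.~4.1]{sg} fail for the printed rule with $S=1$ and $\delta=1/100$.

\subsection{Proof of Corollary~\ref{cor:cv}}
\label{app:cv}

Let $L=K^{1/3}(T/V)^{2/3}$. Cut $[T]$ into at most $T/L+1$ blocks of at most $\lceil L\rceil$ consecutive rounds. Consider a block that starts in round $u$ and has variation $v$, and let $d$ be dominant for $P_u$. For all $t$ in the block and all $j,k$,
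\[
P_t(j,k)\le P_u(j,k)+v\le P_u(d,k)+v\le P_t(d,k)+2v,
\]
and for $t=u$ the term $2v$ is not needed. Let $d^T$ be the benchmark that plays the corresponding arm $d$ on each block. Then $\DR_T(j^T)\le\DR_T(d^T)+2LV$ for every $j^T$. Apply \eqref{eq:main} to $d^T$. Each of $LV$, $T/(L\eta)$ and $\eta KT$ is $O(V^{1/3}K^{1/3}T^{2/3})$, and $1/\eta=4K^{2/3}T^{1/3}V^{-1/3}$. \qed

\section{Proofs for the Dynamic Regret Analysis of \urn{} (Section~\ref{sec:urn})}
\label{app:urn}

\subsection{Proof of Lemma~\ref{lem:urn}}

Write $n=n_t(j)$. The range of the scores follows from $2\le n\le N$. Put
\[
a=\sum_{k\ne j}\frac{n_t(k)}{N}P_t(j,k),\qquad b=\sum_{k\ne j}\frac{n_t(k)}{N}P_t(k,j),\qquad\text{so that}\quad a-b=2\,\E_t[r_t(j)].
\]
Arm $j$ gains a ball when one of its $n$ balls beats a non-permanent ball with another label. Counting both orders of drawing, this has probability at least $\frac{2n}{N}(a-\frac{2K}{N})$, and then $Q_t(j)/Q_{t+1}(j)=1-\frac1n$. Arm $j$ loses a ball when one of its $n-2$ non-permanent balls is beaten by a ball with another label. This has probability $\frac{2(n-2)}{N}b$, and then the ratio is $1+\frac1{n-2}$. Otherwise the ratio is $1$. Hence
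\[
\E_t\Big[\frac{Q_t(j)}{Q_{t+1}(j)}\Big]\le1-\frac2N\Big(a-\frac{2K}{N}\Big)+\frac2N\,b=1-\frac4N\,\E_t[r_t(j)]+\frac{4K}{N^2}.
\]
If $n=2$, no ball can be lost, and the inequality still holds because $b\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:urn}}

The first bound is Lemma~\ref{lem:markov} with $M=N$, $\eta=4/N\le1$ and $\varepsilon=4K/N^2$. Let $m=\sqrt{KT/S}$ in part (1) and $m=\sqrt{KT}$ in part (2). Since $SK\le T$, we have $m\ge K\ge2$. So $N=\lceil2m\rceil$ satisfies $2K\le N\le\min\{5m/2,\,KT\}$, and the regret is at most
\[
\frac{15}{8}\,mS\ln\frac{KT}{\delta}+\frac{3KT}{4m}.
\]
In both parts $KT/m\le mS$, so this is at most $3mS\ln(KT/\delta)$. \qed

\end{document}
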